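# Central limit theorems for randomized experiments under non-vanishing long-range interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which bounds on pairwise interference force the difference-in-means estimator in a Bernoulli experiment to be asymptotically normal at rate $\sqrt n$. Suppose that the treatment of unit $j$ changes the outcome of unit $i$ by at most $a_{ij}$. We define an index $\Theta(A)$ of the matrix $A=(a_{ij})$ and prove, for bounded outcomes, a Wasserstein bound of order $(1+\Theta(A))/\sqrt n$. No sparsity, smoothness or covariance condition is assumed. We then show that root-$n$ normality holds for all outcomes obeying $A$ if and only if the column sums of $A$ are bounded in mean square and $\Theta(A)=o(\sqrt n)$. The central limit theorem of Chin (2018) requires interference to vanish outside a graph of degree $o(n^{1/3})$. When the total interference sent and received by each unit is bounded, our criterion replaces this degree by $o(n)$, and the resulting condition is also necessary. We also give a conservative confidence interval.

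## 1 Introduction

Experiments are routinely analyzed as if each unit responded only to its own treatment. When units interfere, the usual estimators still estimate an average direct effect under mild conditions (Sävje, Aronow and Hudgens 2021). Their limiting distribution is more fragile. If treatments $W_j$ are Bernoulli$(\pi)$ and $Y_i=W_i\,|n^{-1}\sum_{j\ne i}(W_j-\pi)|$, then no unit changes another's outcome by more than $1/n$. Yet the difference in means has a centered half-normal limit.

Chin (2018, Theorem 2) gave a central limit theorem that permits interference between all pairs of units. Strong interference must be confined to a graph of degree $o(n^{1/3})$, the total interference that a unit sends or receives outside this graph must tend to zero, and three covariance conditions must hold. A unit that responds to the average treatment of $\sqrt n$ others is already outside this theorem.

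Later work has taken several routes. Normal approximation for exact dependency graphs has been sharpened (Janisch and Lehéricy 2022; Cai, Shao and Zhang 2026; Janisch 2026). Leung (2022), using Kojevnikov, Marmer and Song (2021), lets interference decay with network distance, fast enough to offset the growth of neighborhoods; see also Yuan, Li and Li (2026). Li and Wager (2022) and Park and Wager (2026) allow dense graphs when outcomes are smooth functions of the share of treated neighbors. Lunde (2027) obtains normality from first-order stability, for means of subsamples.

The work closest to ours is that of Jiang, Wang, Wu and Xu (2025), who also describe dependence by a matrix of influences, measured in $L^p$ for general inputs. Their central limit theorem involves second-order differences. For nonsmooth outcomes, their Lemma 3.4 verifies it when total influences are bounded and the $r$-th largest influence on each outcome is $O(r^{-\alpha})$, with $\alpha>2$. For influences $1/d$ along a $d$-regular graph, the general bound in that lemma requires $d=o(\sqrt n)$. All of these conditions are only sufficient.

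This paper makes two contributions. The first is a finite-sample normal approximation that holds for every matrix of bounds on pairwise interference (Theorem 1). The same method gives a rate in Chin's setting and removes his covariance conditions (Theorem 2). The second is a converse: we characterize the matrices that guarantee root-$n$ normality (Theorem 3). When total interference is bounded, the only obstruction is the one in the example above, namely a non-negligible amount of interference spread over a positive fraction of all pairs (Corollary 1). In the $d$-regular case the threshold is $d=o(n)$, and the error bound $\sqrt{d/n}$ is attained.

The proof reveals the treatments gradually and replaces the unrevealed part of the estimator by a Gaussian with the same conditional variance. This kind of smoothing comes from the martingale central limit theorem (Bolthausen 1982; Röllin 2018), and the interpolation is the noise operator on the cube, as used by Eldan and Gross (2022). An operator norm controls the error, as in the second-order Poincaré inequalities of Chatterjee (2009). The new step is to bound this norm by first-order differences alone, using a symmetry of the Shapley decomposition of variance (Owen 2014). For bounded differences on a graph of degree $h$, the resulting scale $h^{3/2}$ also appears in a zero-free region of Barvinok (2024).

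Section 2 gives the setup, Section 3 the normal approximation and Section 4 the converse. Section 5 concerns variance estimation, Section 6 gives examples and Section 7 concludes. Proofs are in the appendices.

## 2 Setup

There are $n$ units with treatments $W\in\{0,1\}^n$. A *schedule* is a collection of fixed potential outcomes $Y_i(w)$, and we observe $Y_i=Y_i(W)$. For a function $f$ on $\{0,1\}^n$, let $f^{jk}$ be $f$ with coordinate $j$ set to $k$, and let $\Delta_jf=f^{j1}-f^{j0}$. Put $Y_i^{(k)}=Y_i^{ik}$ and $\mu_k=n^{-1}\sum_iEY_i^{(k)}$.

The estimand is the expected average treatment effect $\tau=\mu_1-\mu_0$. With $N_1=\sum_iW_i$ and $N_0=n-N_1$, the difference in means is
$$\hat\tau=\frac1{N_1}\sum_iW_iY_i-\frac1{N_0}\sum_i(1-W_i)Y_i,$$
set to zero if an arm is empty. We write $\sigma_n^2=n\operatorname{Var}\hat\tau$. Limits are taken along a sequence of finite populations.

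**Assumption 1 (Bernoulli design).** The $W_i$ are independent Bernoulli$(\pi)$, where $\pi\in[\pi_0,1-\pi_0]$ for a fixed $\pi_0>0$.

This is assumed throughout. We put $p=\pi(1-\pi)$. The letters $C,c$ denote positive constants that depend only on $\pi_0$.

**Assumption 2 (Bounded outcomes).** $|Y_i(w)|\le B$ for all $i$ and $w$.

Chin states a fourth moment condition and identifies it with such a bound. Our $B$ may depend on $n$, and Theorem 3 does not require Assumption 2.

**Definition 1.** A nonnegative matrix $A$ with zero diagonal is an *envelope* of a schedule if $|\Delta_jY_i(w)|\le a_{ij}$ for all $i\ne j$ and all $w$.

Every schedule has an envelope. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and set
$$s_j=\sum_ia_{ij},\qquad s=s(A)=(s_1,\dots,s_n),\qquad s_\infty=\max_js_j,\qquad r_i=\Big(\sum_ja_{ij}^2\Big)^{1/2}.$$

For $x\in[0,1]^n$, a subscript $x$ on $E$, $\operatorname{Var}$ or $\operatorname{Cov}$ means that the $W_j$ are independent with means $x_j$. We call $\tilde A$ an *interaction envelope* if $0\le\tilde a_{ij}\le a_{ij}$ and
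$$\operatorname{Var}_x\big(\Delta_jY_i^{(k)}\big)\le\tilde a_{ij}^2\qquad\text{for all } i\ne j,\ k\text{ and }x.$$
The choice $\tilde A=A$ is always valid. A smaller choice is available when spillovers are nearly additive.

## 3 A central limit theorem for general envelopes

**Definition 2.** Symmetric nonnegative $n\times n$ matrices $M^1,\dots,M^n$ are *admissible* for $A$ if row $j$ of $M^i$ has Euclidean norm at most $a_{ij}$, for all $i,j$. The *interference index* of $A$ is
$$\Theta(A)=\max\Big\{\Big\|\sum_iM^i\Big\|:\ M^1,\dots,M^n\text{ admissible for }A\Big\}.$$

The entry $M^i_{jl}$ represents an interaction of treatments $j$ and $l$ in outcome $i$. The index measures how far the interactions in different outcomes can line up. It is increasing in the entries of $A$, and the following bounds make it easy to use.

**Proposition 1.**

(a) $\max\{s_\infty,\ \max_ir_i,\ \|A\|\}\le\Theta(A)\le\|s\|$.

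(b) Let $\emptyset=H_0\subset H_1\subset\dots\subset H_T\subset[n]^2$, where each column of $H_t$ contains at most $h_t$ pairs. Let $A_t$ be the restriction of $A$ to $H_t\setminus H_{t-1}$, and $A_*$ its restriction to the complement of $H_T$. Then
$$\Theta(A)\le2\sum_{t=1}^T\sqrt{h_t}\,\|A_t\|+2\|s(A_*)\|.$$

(c) Suppose that all row and column sums of $A$ are at most $K$, where $K\ge1$. Let $\omega=n^{-1}\sum_{i,j}\min(a_{ij},1/n)$. Then
$$\omega^{3/2}\le\Theta(A)/\sqrt n\le4K\omega^{1/4}.$$

Our main tool is a normal approximation for a general function $F$ of the treatments. Let $d_W$ be the Wasserstein distance, the largest difference in expectation over 1-Lipschitz test functions. Define
$$v(x)=\operatorname{Var}_xF,\qquad b_j(x)=\operatorname{Var}_xF^{j1}-\operatorname{Var}_xF^{j0},\qquad X_j^t=\pi+t(W_j-\pi).$$

**Lemma 1.** Let $\Lambda>0$. Suppose that $|\Delta_jF|\le\Lambda$ for all $j$, and that
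$$E\sum_j\frac{b_j(X^t)^2}{v(X^t)+\Lambda^2}\le\Lambda^2\qquad\text{for }0\le t<1.\tag{1}$$
Then $d_W\big(F,N(EF,\operatorname{Var}F)\big)\le C\Lambda$.

The bound does not involve $\sum_jE(\Delta_jF)^2$, which can be much larger than $\operatorname{Var}F$. It leads to the main result.

**Theorem 1.** Under Assumption 2, for any envelope $A$ and interaction envelope $\tilde A$,
$$d_W\big(\sqrt n(\hat\tau-\tau),\,N(0,\sigma_n^2)\big)\le C\,\frac{B+s_\infty+\|A\|+\Theta(\tilde A)}{\sqrt n}\le3C\,\frac{B+\Theta(A)}{\sqrt n}.\tag{2}$$
In particular, $\sqrt n(\hat\tau-\tau)/\sigma_n\Rightarrow N(0,1)$ whenever $B+\Theta(A)=o(\sigma_n\sqrt n)$. The same statements hold for the Horvitz–Thompson estimator with its own variance.

To compare with Chin (2018), let $H$ be a graph of maximal degree $h$. Let $A_1$ be the restriction of $A$ to $H$, and let $\delta$ be the root mean square of the column sums of $A$ off $H$. Proposition 1(b) gives
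$$\Theta(A)/\sqrt n\le2\|A_1\|\sqrt{h/n}+2\delta.\tag{3}$$
We may always take $a_{ij}\le2B$, so that $\|A_1\|\le2Bh$. This worst case yields the condition $h=o(n^{1/3})$. If $\|A_1\|$ is bounded, $h=o(n)$ is enough.

Chin's Assumption 6 sums the differences at each assignment, whereas an envelope maximizes over assignments first. The next theorem treats his form of the condition, taken uniformly over units and assignments.

**Theorem 2.** Let $\mathcal N_i\ni i$ be the closed neighborhoods of an undirected graph, with $|\mathcal N_i|\le h\le\sqrt n$. Suppose that Assumption 2 holds and that, for all $j$ and $w$,
$$\sum_{i\notin\mathcal N_j}|\Delta_jY_i(w)|\le\delta,\qquad\sum_{l\notin\mathcal N_j}|\Delta_lY_j(w)|\le\delta.$$
Then $d_W\big(\sqrt n(\hat\tau-\tau),N(0,\sigma_n^2)\big)\le C\big(Bh^{3/2}/\sqrt n+\delta\big)$.

So the normality assertion of Chin's Theorem 2 holds with a rate, and without his Assumptions 3 and 5.

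## 4 A necessary and sufficient condition

Call a sequence of schedules *root-$n$ normal* if $\sqrt n(\hat\tau-\tau)$ is tight and every subsequential limit is a centered Gaussian, possibly of variance zero.

**Theorem 3.** Let $A_n$ be any nonnegative $n\times n$ matrices with zero diagonal. The following are equivalent.

(i) Every sequence of schedules with envelopes $A_n$ and with $|EY_i^{(k)}|\le1$ for all $i,k$ is root-$n$ normal.

(ii) $\|s(A_n)\|=O(\sqrt n)$ and $\Theta(A_n)=o(\sqrt n)$.

If $\max_ir_i=O(1)$, the equivalence remains true when (i) is restricted to schedules with $|Y_i(w)|\le1$.

For bounded total interference, the criterion has the same form as Chin's condition.

**Corollary 1.** Suppose that the row and column sums of the $A_n$ are uniformly bounded. The following are equivalent.

(i) Every sequence of schedules with envelopes $A_n$ and $|Y_i(w)|\le1$ is root-$n$ normal.

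(ii) $n^{-1}\sum_{i,j}\min(a_{ij},1/n)\to0$.

(iii) There are graphs $H_n$ of maximal degree $o(n)$ with $n^{-1}\sum_{(i,j)\notin H_n}a_{ij}\to0$.

The rate $\sqrt{h/n}$ given by (2) and (3) cannot be improved.

**Proposition 2.** Split the units into blocks of size $h$. Let $a_{ij}=1/h$ for distinct units in the same block, and $a_{ij}=0$ otherwise. If $h$ and $n/h$ exceed a constant depending on $\pi_0$, there is a schedule with envelope $A$ and $|Y_i(w)|\le1$ for which the left side of (2) is at least $c\sqrt{h/n}$.

## 5 Variance estimation

We have used the true variance because the variance formula in Chin's Theorem 2 can fail. Let $\pi=1/2$, pair the units, and set $Y_i=W_{i'}$, where $i'$ is the partner of $i$. His assumptions hold and his formula equals $1$. By Lemma 3 below, $n\hat\tau$ is within $O(1)$ in $L^2$ of $\sum_i(2W_i-1)(2W_{i'}-1)$, so $\sigma_n^2\to2$. His proposed adjustment to the Neyman variance estimator simplifies to $\hat\tau^2-\hat\tau^2=0$.

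An upper bound on $\|s\|$ gives a valid adjustment. Let $\hat V$ be the Neyman estimator, the sum over the two arms of the sample variance divided by the arm size. Put $\kappa=\sqrt p/\min(\pi,1-\pi)$.

**Proposition 3.** Suppose that Assumption 2 holds with $B$ fixed, that $\Theta(A)=o(\sqrt n)$, and that $\liminf\sigma_n>0$. Then the interval
$$\hat\tau\pm z_{\alpha/2}\big(\hat V^{1/2}+\kappa\|s\|/n\big)$$
has asymptotic coverage at least $1-\alpha$ for $\tau$.

## 6 Examples

### 6.1 Nonlinear contagion

Chin's theorem was motivated by contagion models such as that of Eckles, Karrer and Ugander (2017). Let $P$ be a nonnegative matrix supported on the edges of a network, with row sums at most one and $\sup_m\|P^m\|\le K$. Let $Y(w)$ be the unique solution of $Y_i=\varphi_i(w_i,Y)$, where $|\varphi_i|\le B$ and, for a fixed $\gamma<1$,
$$|\varphi_i(k,y)-\varphi_i(k,y')|\le\gamma\sum_lP_{il}|y_l-y_l'|.$$
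The responses $\varphi_i$ need not be differentiable or symmetric in the neighbors.

The vector $d=(|\Delta_jY_i|)_i$ satisfies $d\le2Be_j+\gamma Pd$, so the off-diagonal part of $2B\sum_{m\ge1}\gamma^mP^m$ is an envelope. Let $H_t$ consist of the pairs at distance at most $t$, and let $h_t$ be the largest size of a ball of radius $t$. Only powers $m\ge t$ contribute to $A_t$, so Proposition 1(b) gives
$$\Theta(A)\le\frac{4BK}{1-\gamma}\sum_{t\ge1}\gamma^t\sqrt{h_t}.$$
By dominated convergence, root-$n$ normality holds as soon as $h_t=o(n)$ for each fixed $t$. No relation between $\gamma$ and the growth of balls is needed. If the degrees are at most a fixed $D$ with $\gamma^2D<1$, the error in (2) is $O(n^{-1/2})$.

### 6.2 Additive and smooth spillovers

If each $Y_i^{(k)}$ is linear in the other treatments, as in Chin's simulations, then $\tilde A=0$ is an interaction envelope.

Suppose instead that $Y_i^{(k)}$ is a bounded function of the treated share among the $d_i$ neighbors of $i$, with first two derivatives bounded by $K$. On the edges we may take $a_{ij}=K/d_i$ and, by the Efron–Stein inequality, $\tilde a_{ij}=Kd_i^{-3/2}$. If all degrees have the same order, then $s_\infty$, $\|A\|$ and $\Theta(\tilde A)$ are bounded. The error is then $O(n^{-1/2})$ at every density. This does not use the graphon assumptions of Li and Wager (2022) and Park and Wager (2026), who also identify the limiting variance.

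## 7 Discussion

Theorem 3 settles which bounds on pairwise interference, by themselves, guarantee root-$n$ normality. It is a statement about a class of schedules. A particular schedule can be normal when the criterion fails, as Section 6.2 shows.

We do not claim that $\Theta$ is the exact threshold for normality after standardizing by $\sigma_n$ when $\|s\|/\sqrt n$ diverges. For example, with bounded outcomes, variance of order $1/n$ and disjoint clusters of fully interacting units, the criterion of Janson (1988) allows clusters of size $n^{1/2-\epsilon}$, which (2) does not cover. We have also not treated dependent assignments.

## A Proof of Theorem 1

We write $\|f\|_r$ for the $L^r$ norm. We use two standard inequalities, due to Efron and Stein (1981) and, after integrating the tail bound, to McDiarmid (1989):
$$\operatorname{Var}f\le p\sum_jE(\Delta_jf)^2,\qquad\|f-Ef\|_4^2\le C\sum_j\|\Delta_jf\|_\infty^2.\tag{4}$$

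### A.1 Proof of Lemma 1

Put $m(x)=E_xF$, $m_j(x)=E_x\Delta_jF$, $q(x)=v(x)+\Lambda^2$ and $p_j=x_j(1-x_j)$. Neither $m_j$ nor $b_j$ depends on $x_j$, and $|m_j|\le\Lambda\le\sqrt q$. Conditioning on $W_j$ gives $v=\operatorname{Var}_xF^{j0}+x_jb_j+p_jm_j^2$. Hence
$$\partial_jm=m_j,\qquad\partial_jq=b_j+(1-2x_j)m_j^2,\qquad\partial_j^2q=-2m_j^2.\tag{5}$$

If $x$ and $x'$ differ in one coordinate, the two laws can be coupled so that the values of $F$ differ by at most $\Lambda$. So $|\sqrt{v(x)}-\sqrt{v(x')}|\le\Lambda$, and
$$q(x')\le3q(x).\tag{6}$$
At every value $x$ of $X^t$ with $t<1$,
$$p(1-t)\le p_j\le1-t,\qquad\sum_j\frac{m_j^2}{q}\le\frac1{p(1-t)}.\tag{7}$$
The second bound follows from the first and Bessel's inequality $\sum_jp_jm_j^2\le v$.

Let $I_t=[\pi(1-t),\pi(1-t)+t]$, whose endpoints are the two values of $X^t_j$. For smooth $\Phi$, averaging over $W_j$ gives
$$\frac d{dt}E\Phi(X^t)=\sum_jE\big[(W_j-\pi)\partial_j\Phi(X^t)\big]=p\sum_jE\int_{I_t}\partial_j^2\Phi\,dx_j,\tag{8}$$
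where the other coordinates are held at $X^t$.

We first apply (8) to $\Phi=q^{-1/2}$, which lies in $(0,1/\Lambda]$. By (5), $\partial_j^2q^{-1/2}\ge m_j^2q^{-3/2}$. Using (6) and integrating over $t$,
$$\int_0^1t\,E\sum_j\frac{m_j^2}{q^{3/2}}(X^t)\,dt\le\frac C\Lambda.\tag{9}$$

Now fix a 1-Lipschitz function $g$ and an independent standard Gaussian $Z$. Let $\psi_k(x)$ be the $k$-th derivative of $y\mapsto Eg(y+\sqrt{q(x)}Z)$ at $y=m(x)$. Differentiating the Gaussian density gives $|\psi_k|\le Cq^{-(k-1)/2}$ for $1\le k\le5$. The heat equation gives $\partial_j\psi_k=m_j\psi_{k+1}+\frac12(\partial_jq)\psi_{k+2}$. By (5), the terms in $\psi_2$ cancel in the second derivative of $\psi_0$, leaving
$$\partial_j^2\psi_0=m_jb_j\psi_3+(1-2x_j)m_j^3\psi_3+\tfrac14(\partial_jq)^2\psi_4.$$

To integrate the middle term over $I_t$, replace $\psi_3$ by its value at $X^t$. The resulting main term and error are controlled by
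$$\int_{I_t}(1-2x_j)\,dx_j=(1-2\pi)t(1-t),\qquad|m_j|^3|\partial_j\psi_3|\le C\Big(\frac{m_j^4}{q^{3/2}}+\frac{|m_jb_j|}q\Big).$$
With (6) and (8), this gives
$$\Big|\frac d{dt}E\psi_0(X^t)\Big|\le Ct\,E\sum_j\Big[\frac{|m_jb_j|}q+\frac{b_j^2}{q^{3/2}}+(1-t)\frac{|m_j|^3}q+\frac{m_j^4}{q^{3/2}}\Big](X^t).$$

By Cauchy–Schwarz, (1) and (7), the first sum has expectation at most $C\Lambda(1-t)^{-1/2}$. The second has expectation at most $\Lambda$, by (1). The third is at most $C\Lambda$, by (7). The fourth contributes at most $C\Lambda$ after integration over $t$, by (9). Therefore $|E\psi_0(X^1)-E\psi_0(X^0)|\le C\Lambda$, that is,
$$\Big|Eg(F+\Lambda Z)-Eg\big(EF+\sqrt{\operatorname{Var}F+\Lambda^2}\,Z\big)\Big|\le C\Lambda.$$
Removing $\Lambda$ changes each expectation by at most $\Lambda$. ∎

### A.2 Lemmas

For fixed $x$ and $j$, write $\operatorname{Av}_kz^k=x_jz^1+(1-x_j)z^0$.

**Lemma 2.** Suppose that $|\Delta_jF|\le\Lambda$ and $|b_j|\le\beta_j^0+\beta_j^1$ for all $j$, where $\beta_j^k(x)\ge0$ does not depend on $x_j$. Suppose also that
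$$\sum_j\operatorname{Av}_k(\beta_j^k)^2\le\Lambda^2(v+\Lambda^2)$$
at every value of $X^t$, for all $t<1$. Then $d_W(F,N(EF,\operatorname{Var}F))\le C\Lambda$.

*Proof.* Evaluate everything at $X^t$ and condition on all coordinates except the $j$-th. Since $EX_j^t=\pi$, the conditional mean of $\operatorname{Av}_k(\beta_j^k)^2$ is $\pi(\beta_j^1)^2+(1-\pi)(\beta_j^0)^2\ge pb_j^2$. By (6),
$$E\sum_j\frac{b_j^2}q\le\frac3p\,E\sum_j\frac{\operatorname{Av}_k(\beta_j^k)^2}q\le\frac{3\Lambda^2}p.$$
So Lemma 1 applies with $\sqrt{3/p}\,\Lambda$ in place of $\Lambda$. ∎

From now on,
$$f_i=\frac{W_i(Y_i-\mu_1)}\pi-\frac{(1-W_i)(Y_i-\mu_0)}{1-\pi},\qquad F=\sum_if_i=F_1-F_0,$$
where $F_k$ is the sum over arm $k$. Each $F_k$ has mean zero, and $|\Delta_jf_i|\le|\Delta_jY_i|/p$ for $j\ne i$. When both arms are nonempty,
$$R:=n(\hat\tau-\tau)-F=F_1\Big(\frac{n\pi}{N_1}-1\Big)-F_0\Big(\frac{n(1-\pi)}{N_0}-1\Big).\tag{10}$$

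**Lemma 3.** Suppose that Assumption 2 holds and $\sum_{i\ne j}|\Delta_jY_i(w)|\le\ell$ for all $j,w$. Then $|\Delta_jF|\le C(B+\ell)$ and $\|R\|_2\le C(B+\ell)$. Consequently,
$$d_W\big(n(\hat\tau-\tau),N(0,n\sigma_n^2)\big)\le d_W\big(F,N(0,\operatorname{Var}F)\big)+C(B+\ell).$$

*Proof.* We have $|\Delta_jF_k|\le(2B+\ell)/p$, so $\|F_k\|_4\le C\sqrt n(B+\ell)$ by (4). On the event $|N_1-n\pi|\le np/2$, equation (10) gives $|R|\le C(|F_0|+|F_1|)|N_1-n\pi|/n$. This has $L^2$ norm at most $C(B+\ell)$, by Hölder's inequality. The complementary event has probability at most $2e^{-np^2/2}$, and $|R|\le CnB$ always. This proves the bound on $R$. The last claim follows because the standard deviations of $n\hat\tau$ and $F$ differ by at most $\|R\|_2$. ∎

### A.3 Proof of the main theorem

Fix a value $x$ of $X^t$ with $t<1$. Let $\hat f(S)$ be the coefficients of a function $f$ in the orthonormal basis $\prod_{j\in S}(W_j-x_j)/\sqrt{p_j}$. Define the seminorms
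$$\phi_l(f)=\Big(\sum_{S\ni l}\frac{\hat f(S)^2}{|S|}\Big)^{1/2}.$$
Their squares are the Shapley shares of the variance. We need three properties. For $j\neq l$,
$$\sum_l\phi_l(f)^2=\operatorname{Var}_xf,\qquad|\operatorname{Cov}_x(f,g)|\le\sum_l\phi_l(f)\phi_l(g),\tag{11}$$
$$\operatorname{Av}_k\phi_l(f^{jk})^2=\sum_{S\ni l}\frac{\hat f(S)^2}{|S\setminus\{j\}|}\le2\phi_l(f)^2,\tag{12}$$
$$p_j\,\phi_l(\Delta_jf)^2=\sum_{S\ni j,l}\frac{\hat f(S)^2}{|S|-1}=p_l\,\phi_j(\Delta_lf)^2.\tag{13}$$
Here (11) follows from Parseval's identity and Cauchy–Schwarz. For (12) and (13), note that at $S\not\ni j$ the coefficient of $f^{jk}$ is $\hat f(S)+\hat f(S\cup\{j\})(k-x_j)/\sqrt{p_j}$, and that of $\Delta_jf$ is $\hat f(S\cup\{j\})/\sqrt{p_j}$.

Let $\Gamma_{jl}=\phi_l(\Delta_jF)$, so that $\Gamma_{jj}=0$. We have
$$b_j=\operatorname{Cov}_x(\Delta_jF,\,F^{j0}+F^{j1}).\tag{14}$$
By (11), we may take $\beta_j^k=\sum_l\Gamma_{jl}\phi_l(F^{jk})$ in Lemma 2. This does not depend on $x_j$, because $\Delta_jF$ and $F^{jk}$ do not depend on $W_j$. Minkowski's inequality and (12) give
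$$\sum_j\operatorname{Av}_k(\beta_j^k)^2\le2\sum_j\Big(\sum_l\Gamma_{jl}\phi_l(F)\Big)^2\le2\|\Gamma\|^2v.\tag{15}$$

It remains to bound $\|\Gamma\|$. Define symmetric matrices $K^i$ by
$$K^i_{jl}=\min\{\phi_l(\Delta_jf_i),\ \phi_j(\Delta_lf_i)\}.$$
By (7) and (13), $\phi_l(\Delta_jf_i)\le p^{-1/2}K^i_{jl}$. So $\Gamma\le p^{-1/2}\sum_iK^i$ entrywise. For $j\ne i$ we have $K^i_{ji}\le\|\Delta_jf_i\|_\infty\le a_{ij}/p$, and
$$\sum_{l\ne i}(K^i_{jl})^2\le\sum_{S\not\subset\{i\}}\widehat{\Delta_jf_i}(S)^2=E_x\operatorname{Var}_x(\Delta_jf_i\mid W_i)\le\tilde a_{ij}^2/p^2.$$
Thus the matrices $pK^i$, with row and column $i$ set to zero, are admissible for $\tilde A$. The removed entries, summed over $i$, are at most $A+A^\top$ entrywise. Therefore
$$\|\Gamma\|\le p^{-3/2}\big(\Theta(\tilde A)+2\|A\|\big).$$

By (15) and Lemma 3 with $\ell=s_\infty$, Lemma 2 applies with $\Lambda=C(B+s_\infty+\|A\|+\Theta(\tilde A))$. Lemma 3 then gives the first inequality in (2). The second follows from Proposition 1(a) and $\Theta(\tilde A)\le\Theta(A)$.

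For the Horvitz–Thompson estimator, replace $\mu_0$ and $\mu_1$ by zero in $f_i$. Then $F/n$ is the estimator itself and has mean $\tau$, and the same bounds apply. ∎

## B Proof of Theorem 2

Lemma 3 applies with $\ell=2Bh+\delta$, so $|\Delta_jF|\le L:=C(Bh+\delta)$. Fix $x$ as in Section A.3, and define
$$d_lf=E_x[\Delta_lf\mid W_1,\dots,W_{l-1}],\qquad D_lf=(W_l-x_l)\,d_lf.$$
The $D_lf$ are the martingale differences of $f$, and $E_x(D_lf)^2=\sum_{\max S=l}\hat f(S)^2$. Up to an additive constant, $\Delta_jF=V_j+U_j+T_j^1-T_j^0$, where
$$V_j=\sum_{i\notin\mathcal N_j}\Delta_jf_i,\qquad U_j=\sum_{i\in\mathcal N_j}\sum_{l\in\mathcal N_i}D_l\Delta_jf_i,\qquad T_j^k=\sum_{i\in\mathcal N_j}\sum_{l\notin\mathcal N_i}D_l(f_i^{jk}).$$
None of these depends on $W_j$ or $x_j$. By (14), we may take
$$\beta_j^k=|\operatorname{Cov}_x(V_j,F^{jk})|+|\operatorname{Cov}_x(U_j,F^{jk})|+|\operatorname{Cov}_x(T_j^k,F^{j0}+F^{j1})|.$$
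We bound the contribution of each term to $\sum_j\operatorname{Av}_k(\beta_j^k)^2$.

*First term.* Since $|V_j|\le C\delta$ and $\operatorname{Av}_k\operatorname{Var}_xF^{jk}\le v$, its contribution is at most $Cn\delta^2v$.

*Second term.* Since $|\Delta_jf_i|\le CB$, Cauchy–Schwarz gives
$$\operatorname{Cov}_x(U_j,F^{jk})^2\le CB^2h\sum_{i\in\mathcal N_j}\sum_{l\in\mathcal N_i}E_x\big(D_l(F^{jk})\big)^2.$$
The average over $k$ of the inner sum is the sum of $\hat F(S)^2$ over the sets $S$ with $\max(S\setminus\{j\})\in\mathcal N_i$. Because $j\in\mathcal N_i$, each such set has $\max S\in\mathcal N_i$. So this average is at most $\sum_{l\in\mathcal N_i}E_x(D_lF)^2$. Each $l$ occurs for at most $h^2$ pairs $(i,j)$, and the contribution is at most $CB^2h^3v$.

*Third term.* Let $Q_{jl}=\sum_{i\in\mathcal N_j\setminus\mathcal N_l}\Delta_lf_i$, so that $Q_{jj}=0$. At every assignment, $|Q_{jl}|\le C\delta$ and the absolute row and column sums of $Q$ are at most $Ch\delta$. Hence $\|Q\|\le Ch\delta$ and $\sum_lQ_{jl}^2\le Ch\delta^2$. For any function $G$,
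$$\operatorname{Cov}_x(T_j^k,G)=\sum_{l\ne j}p_l\,E_x\big[(Q_{jl})^{jk}\,d_lG\big].$$
Also $d_l(F^{j0}+F^{j1})=2(d_lF)^{jk}+\lambda_l\,d_l\Delta_jF$, where $\lambda_l=1-2k$ for $l>j$ and $\lambda_l=1-2x_j$ for $l<j$. Since $\sum_lp_lE_x(d_l\Delta_jF)^2\le L^2$, we obtain
$$|\operatorname{Cov}_x(T_j^k,F^{j0}+F^{j1})|\le2\Big|E_x\Big[\sum_lQ_{jl}\,p_l\,d_lF\Bigm|W_j=k\Big]\Big|+C\sqrt h\,\delta L.$$
By Jensen's inequality, the contribution is at most
$$CE_x\Big[\|Q\|^2\sum_lp_l^2(d_lF)^2\Big]+Cnh\delta^2L^2\le Ch^2\delta^2v+Cn\delta^2\,hL^2.$$

Since $h^2\le n$ and $hL^2\le C(B^2h^3+n\delta^2)$, Lemma 2 applies with $\Lambda=C(Bh^{3/2}+\delta\sqrt n)$. Lemma 3 completes the proof. ∎

## C Proof of Proposition 1

(a) The choice $M^i=a_{ij}e_je_j^\top$ shows that $\Theta\ge s_j$. Let $a_i$ be row $i$ of $A$, as a column vector. The choice $M^i=a_ia_i^\top/r_i$, or zero if $r_i=0$, shows that $\Theta\ge\max_ir_i$ and $\Theta\cdot\max_ir_i\ge\|A\|^2$. Hence $\Theta\ge\|A\|$. For any admissible family, row $j$ of $\sum_iM^i$ has norm at most $s_j$. So its Frobenius norm is at most $\|s\|$.

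(b) Let $u\ge0$, and let $\preceq$ be any ranking of the support of $u$, with ties allowed. Symmetry of $M^i$ and Cauchy–Schwarz give
$$u^\top M^iu\le2\sum_ju_j\sum_{l\preceq j}M^i_{jl}u_l\le2\sum_ja_{ij}u_j\Big(\sum_{l\preceq j}u_l^2\Big)^{1/2}.\tag{16}$$
For row $i$, rank $j$ by the first $t$ with $(i,j)\in H_t$, placing the remaining indices last. For a unit vector $u\ge0$, this gives
$$u^\top M^iu\le2\sum_t(A_tu)_i\Big(\sum_{l:(i,l)\in H_t}u_l^2\Big)^{1/2}+2(A_*u)_i.$$
Sum over $i$. By Cauchy–Schwarz, the $t$-th term contributes at most $2\|A_t\|\sqrt{h_t}$ and the last at most $2\|s(A_*)\|$. This suffices, because the norm of a symmetric nonnegative matrix is attained by its quadratic form at a nonnegative unit vector.

(c) Let $z_i$ have entries $\min(a_{ij},1/n)$, and let $\omega_i$ be their sum. Then $\|z_i\|^2\le\omega_i/n$. The matrices $M^i=z_iz_i^\top/\|z_i\|$ are admissible, and for the constant unit vector $u$ we have $u^\top M^iu\ge\omega_i^{3/2}/\sqrt n$. Jensen's inequality gives the lower bound.

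For the upper bound we may assume $0<\omega\le1$. Put
$$H_1=\big\{(i,j):a_{ij}>K/(n\sqrt\omega)\big\}.\tag{17}$$
Each row and each column of $H_1$ has at most $n\sqrt\omega$ pairs. Off $H_1$ we have $a_{ij}\le K\omega^{-1/2}\min(a_{ij},1/n)$, so these entries sum to at most $Kn\sqrt\omega$. Thus $\|s(A_*)\|^2\le K^2n\sqrt\omega$. Since $\|A_1\|\le K$, part (b) gives the claim. ∎

## D Proof of Theorem 3 and its consequences

### D.1 Lemmas

Put $\xi_j=W_j-\pi$. Call $G$ *feasible* if $G=\sum_ig_i$, where each $g_i$ has mean zero and $|\Delta_jg_i|\le a_{ij}$ for all $j$. In particular, $g_i$ does not depend on $W_i$. The feasible functions form a symmetric convex set, and $\|G\|_4\le C\|s\|$ by (4). Any $\sum_j\lambda_j\xi_j$ with $|\lambda_j|\le s_j$ is feasible.

Every feasible $G$ comes from a schedule. Set
$$Y_i=(W_i+\pi-1)\,g_i.\tag{18}$$
This schedule has envelope $A$ and $EY_i^{(k)}=0$. It satisfies $f_i=g_i$, so $F=G$. By (4) and $\sum_ir_i^2\le\|s\|^2$, we have $\operatorname{Var}F_k\le C\sum_j(s_j^2+Eg_j^2)\le C\|s\|^2$. Hence (10) gives
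$$n(\hat\tau-\tau)=G+O_p(\|s\|/\sqrt n).\tag{19}$$

**Lemma 4.** If $s_\infty\le p^2\Theta/16$, there is a feasible $G$ with $|EG^3|\ge c\,\Theta^3$.

*Proof.* Let $M^1,\dots,M^n$ attain $\Theta$, and let $u\ge0$ be a unit eigenvector of $\sum_iM^i$ with eigenvalue $\Theta$. Row $j$ of this matrix has norm at most $s_j$, so $\Theta u_j\le s_j$. With $\zeta=\sum_ju_j\xi_j$, the function $\Theta\zeta$ is therefore feasible.

For $t>0$, define
$$J_{it}=\{j:u_j>0,\ a_{ij}>tu_j\},\qquad\rho_{it}=\Big(\sum_{j\in J_{it}}u_j^2\Big)^{1/2},\qquad\zeta_{it}=\sum_{j\in J_{it}}u_j\xi_j.$$
Apply (16), ranking $j$ by decreasing $a_{ij}/u_j$. If $t<a_{ij}/u_j$, then $\{l:l\preceq j\}\subset J_{it}$. Hence
$$\Theta\le2\sum_i\sum_{j:u_j>0}u_j^2\int_0^{a_{ij}/u_j}\rho_{it}\,dt=2\sum_i\int_0^\infty\rho_{it}^3\,dt.\tag{20}$$

Let $g_{it}=-2\rho_{it}\cos(\zeta_{it}/(2\rho_{it}))$, or zero if $J_{it}$ is empty. Let $g_i=\int_0^\infty(g_{it}-Eg_{it})\,dt$. Since $|\Delta_jg_{it}|\le u_j\mathbf 1\{j\in J_{it}\}$, the sum $G_0=\sum_ig_i$ is feasible.

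Fix $i$ and $t$, write $\rho=\rho_{it}$, and take distinct $j,l\in J_{it}$. With $\zeta'=\zeta_{it}-u_j\xi_j-u_l\xi_l$,
$$E\Delta_j\Delta_lg_{it}=\frac{u_ju_l}{2\rho}\iint_{[-\pi,1-\pi]^2}E\cos\frac{\zeta'+u_jy+u_lz}{2\rho}\,dy\,dz\ \ge\ \frac{3u_ju_l}{8\rho}.$$
Here we used $\cos\theta\ge1-\theta^2/2$ and $E(\zeta'+u_jy+u_lz)^2\le2\rho^2$. The mixed difference vanishes for all other pairs. Since $u_j\le\rho$ on $J_{it}$,
$$\sum_{j\ne l}u_ju_l\,E\Delta_j\Delta_lg_{it}\ge\frac38\Big(\rho_{it}^3-\sum_{j\in J_{it}}u_j^3\Big).$$
Moreover, $\sum_i\int_0^\infty\sum_{j\in J_{it}}u_j^3\,dt=\sum_js_ju_j^2\le s_\infty$.

For $j\ne l$ we have $E[G_0\xi_j\xi_l]=p^2E\Delta_j\Delta_lG_0$. Also $|E[G_0\xi_j^2]|=p|1-2\pi|\,|E\Delta_jG_0|\le s_\infty$. Combining these facts with (20),
$$E[G_0\zeta^2]\ge\frac{3p^2}{16}\Theta-2s_\infty\ge\frac{p^2}{16}\Theta.$$
Finally, $(G_0+\Theta\zeta)^3+(G_0-\Theta\zeta)^3-2G_0^3=6\Theta^2G_0\zeta^2$. So one of the three feasible functions $G_0$ and $(G_0\pm\Theta\zeta)/2$ has the required third moment. ∎

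**Lemma 5.** For every feasible $G$ and $K\ge1$, there is a feasible $G'=\sum_ig_i'$ with $|g_i'|\le2Kr_i$ such that
$$\|G-G'\|_2\le C\|s\|/K,\qquad|EG^3-EG'^3|\le C\|s\|^3/K.$$

*Proof.* Clip $g_i$ to $[-Kr_i,Kr_i]$ and recenter it to obtain $g_i'$. Both $g_i'$ and $g_i-g_i'$ are 1-Lipschitz functions of $g_i$. The difference $\Delta_j(g_i-g_i')$ vanishes unless $|g_i^{j0}|$ or $|g_i^{j1}|$ exceeds $Kr_i$. Since $\operatorname{Var}g_i\le r_i^2$, this event has probability at most $C/K^2$. Thus $\|\Delta_j(G-G')\|_2\le Cs_j/K$, and (4) gives the first bound. The second follows from Cauchy–Schwarz and the fourth moment bounds on $G$ and $G'$. ∎

### D.2 Proof of Theorem 3

*(ii) implies (i).* By (4) and Proposition 1(a),
$$\sum_{i,k}E\big(Y_i^{(k)}\big)^4\le C\sum_i(1+r_i^4)\le C\big(n+\Theta^2\|s\|^2\big)=o(n^2).$$
Choose $B_n=o(\sqrt n)$ so that this sum is $o(B_n^4)$, and clip all outcomes to $[-B_n,B_n]$. The envelope is preserved. By Markov's inequality, $\hat\tau$ is unchanged with probability tending to one. The estimand changes by at most $n^{-1}B_n^{-3}o(B_n^4)=o(n^{-1/2})$.

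For the clipped schedule, the right side of (2) tends to zero. Also, by (4),
$$\operatorname{Var}F\le C\Big(\|s\|^2+\sum_{i,k}E\big(Y_i^{(k)}\big)^2\Big)\le C(\|s\|^2+n)=O(n).$$
So $\sigma_n$ is bounded, by Lemma 3. This proves (i).

*(i) implies (ii).* If (ii) fails, one of the following cases holds along a subsequence, for some $\epsilon>0$. In each case we choose a feasible $G$ and use (18) and (19).

1. *$\|s\|/\sqrt n\to\infty$.* Take $G=\sum_js_j\xi_j$. Then $\operatorname{Var}G=p\|s\|^2$ and $\|G\|_4\le C\|s\|$. The Paley–Zygmund inequality gives $P(|G|\ge c\|s\|)\ge c$, so tightness fails.

2. *$\|s\|=O(\sqrt n)$ and $s_\infty\ge\epsilon\sqrt n$.* Take $G=s_j\xi_j$, where $s_j=s_\infty$. Every subsequential limit is a nondegenerate two-point law.

3. *$\|s\|=O(\sqrt n)$, $s_\infty=o(\sqrt n)$ and $\Theta\ge\epsilon\sqrt n$.* Take $G$ from Lemma 4. Then $G/\sqrt n$ has mean zero, bounded fourth moment, and third moment bounded away from zero. No subsequential limit is Gaussian.

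Now suppose that $\max_ir_i=O(1)$. In case 2 the functions $g_i=a_{ij}\xi_j$ are already uniformly bounded. In cases 1 and 3, apply Lemma 5 with a large fixed $K$. This preserves, up to a constant factor, the lower bound on the variance or on the third moment. Multiplying the schedule by a small constant then gives $|Y_i(w)|\le1$. ∎

### D.3 Proof of Corollary 1

Here $\|s\|=O(\sqrt n)$ and $\max_ir_i=O(1)$. So (i) and (ii) are equivalent, by Theorem 3 and Proposition 1(c). If (ii) holds, the symmetrization of (17) satisfies (iii). Conversely, a graph $H_n$ of maximal degree $h_n$ gives $\omega\le h_n/n+n^{-1}\sum_{(i,j)\notin H_n}a_{ij}$. ∎

### D.4 Proof of Proposition 2

For a single block, $s_\infty\le1$ and $\|s\|\le\sqrt h$, while $\Theta\ge c\sqrt h$ by Proposition 1(c). For large $h$, Lemma 4 gives a feasible $G$ with $|EG^3|\ge ch^{3/2}$ and $EG^4\le Ch^2$. Its summands satisfy $|g_i|\le\sum_ja_{ij}\le1$.

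Use the schedule (18) in each of the $m=n/h$ blocks, so that $F$ is a sum of $m$ independent copies of $G$. Let $z=E\exp(\mathrm iG/\sqrt n)$. Taylor expansion gives
$$\operatorname{Re}z=1+O(1/m),\qquad\operatorname{Im}z=-\frac{EG^3}{6n^{3/2}}+O(m^{-2}).$$
For large $m$, it follows that $|z|^m\ge c$ and that $m|\arg z|$ has exact order $m^{-1/2}$. Hence $|E\sin(F/\sqrt n)|=|\operatorname{Im}z^m|\ge c\sqrt{h/n}$.

By Lemma 3, replacing $F/\sqrt n$ by $\sqrt n(\hat\tau-\tau)$ costs at most $C/\sqrt n$, which is absorbed when $h$ is large. The sine function is 1-Lipschitz and has mean zero under every centered Gaussian law. ∎

## E Proof of Proposition 3

Let
$$V=\frac1n\sum_iE\Big[\frac{(Y_i^{(1)}-\mu_1)^2}\pi+\frac{(Y_i^{(0)}-\mu_0)^2}{1-\pi}\Big].$$
We have $\Delta_jf_j=(Y_j^{(1)}-\mu_1)/\pi+(Y_j^{(0)}-\mu_0)/(1-\pi)$, so Cauchy–Schwarz gives $p\sum_jE(\Delta_jf_j)^2\le nV$. Also $|\sum_{i\ne j}\Delta_jf_i|\le s_j/\min(\pi,1-\pi)$. By (4), Minkowski's inequality and Lemma 3,
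$$\sigma_n\le\sqrt V+\kappa\|s\|/\sqrt n+o(1).$$

For $m=0,1,2$, the averages $n^{-1}\sum_iW_iY_i^m$ and $n^{-1}\sum_i(1-W_i)Y_i^m$ have variance $O((1+s_\infty)^2/n)=o(1)$, by (4). Hence $n\hat V-V\to0$ in probability. The half-width of the interval is therefore at least $z_{\alpha/2}(\sigma_n-o_p(1))/\sqrt n$, and Theorem 1 gives the coverage. ∎
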